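# A Maximal Gap Between $b$ and $b+1$ Taps in RSB Decoupling of Overloaded Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica symmetry breaking (RSB) decoupling principle models a MAP estimator by a scalar channel with Gaussian noise and $b$ interference taps. We show that in overloaded systems no fixed number of taps gives an approximation valid for all utility functions. Fix an i.i.d. source of zero mean and unit variance, a positive noise variance, and a rotationally invariant ensemble of load $\mathrm r>1$ with singular values bounded away from zero and infinity. For every $b$ and $\epsilon>0$, we construct a lattice alphabet, a utility function and an estimation parameter with the following property. In large systems, the input-output law of the estimator is at total variation distance at least $1-\epsilon$ from that of every scalar system with this utility and at most $b$ taps, whatever its parameters. Each such system also mispredicts $\mathsf E\hat x$ and $\mathsf E\hat xx$ by a total of at least $1-1/\mathrm r-\epsilon$. An explicit system with $b+1$ taps is accurate to within $\epsilon$ in both senses. The proof does not use the replica method.

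## I. Introduction

Consider the observation $\boldsymbol y=\mathbf A\boldsymbol x+\boldsymbol z$ of an i.i.d. source through a random $k\times n$ matrix in white Gaussian noise. The postulated maximum-a-posteriori (MAP) estimator with alphabet $\mathbb X$, utility function $u$ and estimation parameter $\lambda$ is

$$\hat{\boldsymbol x}=\arg\min_{\boldsymbol v\in\mathbb X^n}\mathcal C(\boldsymbol v),\qquad \mathcal C(\boldsymbol v)=\frac{\|\boldsymbol y-\mathbf A\boldsymbol v\|^2}{2\lambda}+\sum_{j=1}^nu(v_j).\tag{1}$$

A decoupling principle describes the large-system law of $(x_j,\hat x_j)$ by a scalar system. Under replica symmetry, Guo and Verdú [4] obtained a scalar Gaussian channel for posterior mean estimators, and Rangan et al. [5] did so for (1). Bereyhi, Müller and Schulz-Baldes [1], [2] found with the replica method that $b$ steps of RSB add $b$ correlated interference taps to this channel. They suggested that finitely many taps might often be accurate, and their zero-norm computations [3] show a clear gain from the first tap. Two issues are raised at the end of [1]: how far the taps are from independent Gaussians, and how much is gained by adding more.

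The closest rigorous results concern mixed $p$-spin glasses. Auffinger et al. [6] proved that Ising models need infinitely many RSB steps at zero temperature. Talagrand [7] built spherical models with arbitrarily many overlap scales, and Aronow and Lopatto [8] recently built Ising models with any prescribed finite number of steps. These results describe the overlap structure. They leave open whether too few steps can give a badly wrong single-site law, especially when the parameters may be fitted freely, and they do not cover (1).

In this paper, we settle both issues of [1] in the worst case over estimators. For every overloaded system of Section II and every $b$, we construct an estimator for which

1. all scalar systems with at most $b$ taps have nearly the largest possible total variation error,
2. all of them have a moment error bounded below independently of $b$, and
3. one more tap makes both errors small.

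The utility function is artificial and depends on $b$ and on the accuracy. It charges for the ones in the Gray label of a symbol, with slightly different prices in $b+1$ blocks of bits. Informally, each block freezes at its own temperature, while a tap can supply only one temperature.

Successive freezing is the mechanism of Derrida's generalized random energy model [9], and its realization across length scales appears in [10]. That a description-length penalty makes a minimizer act like a random sample is an idea of Donoho [11]. Our second moment calculation resembles Kaufman's argument for projections [12], and we combine it with concentration as Frieze did [13].

**Notation:** Vectors and matrices are bold, and $\mathbf A^+$ is the pseudoinverse. A scalar function applied to a vector is summed over the entries. The centered Gaussian density of variance $s^2$ is $\pi_s$, and $\mathrm Dz=\pi_1(z)\mathrm dz$. The total variation distance $\mathrm{TV}$ takes values in $[0,1]$. Logarithms are natural, and "w.h.p." means with probability tending to one as $n\uparrow\infty$.

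## II. Problem Formulation

We impose the following constraints.

(a) $k/n\to\delta=1/\mathrm r\in(0,1)$.

(b) The entries of $\boldsymbol x$ are i.i.d. with zero mean and unit variance.

(c) $\mathbf A$ has rank $k$, and $\mathbf J=\mathbf A^{\mathsf T}\mathbf A=\mathbf U\mathbf D\mathbf U^{\mathsf T}$ with $\mathbf U$ Haar orthogonal and independent of the diagonal matrix $\mathbf D$. The empirical eigenvalue distribution converges in probability to a deterministic $\mathrm F_{\mathbf J}$. The nonzero eigenvalues lie w.h.p. in a fixed compact subset of $(0,\infty)$, and $\mathsf E\,\mathrm{Tr}\,\mathbf J=O(n)$.

(d) $\boldsymbol z\sim\mathcal N(\boldsymbol 0,\lambda_0\mathbf I)$ with $\lambda_0>0$.

(e) $\boldsymbol x$, $\mathbf A$ and $\boldsymbol z$ are independent.

This includes i.i.d. Gaussian matrices and Haar matrices with orthonormal rows. Our alphabets are lattices containing $\mathbb Z$. For integer-valued sources, such as $x=\pm1$, the source lies in the alphabet as in [1]. For other sources, the alphabet is part of what the estimator postulates.

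Our utility functions grow quadratically, so the minimum in (1) is attained. The minimizer is almost surely unique, because the cost difference of two lattice points is almost surely a nonconstant affine function of $\boldsymbol z$. By symmetry, the law $\mathcal P_n$ of $(x_j,\hat x_j)$, averaged over $\mathbf A$, does not depend on $j$.

A *system with $b$ taps* has parameters $\lambda^{\mathsf s}>0$, $\lambda^{\mathsf s}_0\ge0$, and $\lambda^{\mathsf s}_\nu,\mu_\nu>0$ for $1\le\nu\le b$. Given the input $x$, put $y_\nu=x+\sum_{i=0}^\nu\sqrt{\lambda_i^{\mathsf s}}\,z_i$ and

$$\mathcal E_b(y)=\min_{v\in\mathbb X}\Big[\frac{(y-v)^2}{2\lambda^{\mathsf s}}+u(v)\Big]-\frac{(y-x)^2}{2\lambda^{\mathsf s}},\tag{2}$$

$$\mathcal E_{\nu-1}(y)=-\frac1{\mu_\nu}\log\int e^{-\mu_\nu\mathcal E_\nu(y+\sqrt{\lambda^{\mathsf s}_\nu}z)}\,\mathrm Dz.\tag{3}$$

The noise $z_0$ is standard Gaussian and independent of $x$. Given $x,z_0,\dots,z_{\nu-1}$, the tap $z_\nu$ has density $\Lambda_\nu\pi_1$, where

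$$\Lambda_\nu=e^{-\mu_\nu[\mathcal E_\nu(y_\nu)-\mathcal E_{\nu-1}(y_{\nu-1})]}.$$

The output $\hat x$ is the minimizer in (2) at $y=y_b$, with any fixed rule for ties. This is Parisi's recursion. For $b\le1$ it gives the systems written out in [1], which defers the expressions for larger $b$ to [2].

Let $\mathcal D_b(u)$ be the set of laws of $(x,\hat x)$ over all systems with at most $b$ taps for which the integrals (3) are finite. No fixed point equation is imposed. A lower bound over $\mathcal D_b(u)$ therefore covers every solution of the replica equations, and every other way of fitting the parameters.

## III. The Gap Between Consecutive Numbers of Taps

Besides total variation, we compare laws of $(x,\hat x)$ by two of the joint moments on which [1] is based:

$$\mathrm{MD}(\mathcal P,\mathcal P')=|\mathsf E_{\mathcal P}\hat x-\mathsf E_{\mathcal P'}\hat x|+|\mathsf E_{\mathcal P}\hat xx-\mathsf E_{\mathcal P'}\hat xx|.$$

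**Proposition 1.** *Let (a)–(e) hold, and let $b\ge0$ and $\epsilon>0$. There are a lattice $\mathbb X\supset\mathbb Z$, a utility $u:\mathbb X\to[0,\infty)$, a parameter $\lambda>0$ and a law $\mathcal P^+\in\mathcal D_{b+1}(u)$ such that, for all large $n$:*

*(i) every $\mathcal P\in\mathcal D_b(u)$ satisfies*
$$\mathrm{TV}(\mathcal P_n,\mathcal P)\ge1-\epsilon\qquad\text{and}\qquad\mathrm{MD}(\mathcal P_n,\mathcal P)\ge1-1/\mathrm r-\epsilon;$$

*(ii) $\mathrm{TV}(\mathcal P_n,\mathcal P^+)\le\epsilon$ and $\mathrm{MD}(\mathcal P_n,\mathcal P^+)\le\epsilon$.*

*Moreover, $\|\hat{\boldsymbol x}\|^2\le Cn$ w.h.p., with $C$ independent of $b$ and $\epsilon$.*

The last statement shows that the moment error does not come from rescaling the output.

The proposition also determines how far the taps can be from Gaussian. If the taps generating $\mathcal P^+$ are replaced by independent standard Gaussians, the resulting law lies in $\mathcal D_0(u)$. By (i), (ii) and data processing, the law of $(x,z_0,\dots,z_{b+1})$ is at distance at least $1-2\epsilon$ from its independent Gaussian counterpart.

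## IV. Derivation of the Gap

Fix a tolerance $\eta>0$. We choose $\zeta$, $\omega$, $1/T$, $\kappa$ and $1/M$ in this order, each sufficiently small given the system, $b$, $\eta$ and the earlier choices. We call such parameters *tuned*. In particular, $b\kappa\le1$. The limit $n\uparrow\infty$ is taken last.

Positive constants $c,C$ depend only on the system. Constants $C_\omega$ may also depend on $\omega$, and constants $C'$ on $b,\omega,T$. None depends on $\kappa$ or $M$.

### The Utility Function

Let $\omega$ be a negative power of two and $\Delta_l=2^{-l-1}\omega$. For $v\in\mathbb R$ and $i\ge1$, define the binary digits $\beta_i(v)=\lfloor2^iv/\omega\rfloor\bmod2$ and the Gray bits $\gamma_i=\beta_i\oplus\beta_{i+1}$. The bit $\gamma_i$ has period $4\Delta_i$ and jumps exactly at the odd multiples of $\Delta_i$. No two bits jump together, so

$$\#\{i\le l:\gamma_i(v)\ne\gamma_i(v')\}\le1+|v-v'|/\Delta_l.\tag{4}$$

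We use $L=(b+1)m$ bits, divided into $b+1$ consecutive *blocks* of $m=(4b+9)M$ bits. Each block is divided into *windows* of $M$ consecutive bits. The alphabet is $\mathbb X=\Delta_L\mathbb Z$.

Let $p\in(0,\frac12)$ have binary entropy $\delta\log2$, and put

$$S_l(v)=\log2-\sum_{i\le l}\log\big(p^{\gamma_i(v)}(1-p)^{1-\gamma_i(v)}\big),\qquad0\le l\le L.$$

Within one period $\omega$, each pattern of the first $l$ bits occupies two cells of the grid $\Delta_l\mathbb Z$. Hence $G=e^{-S_L}$ is a probability mass function on $\mathbb X\cap[0,\omega)$, and $e^{-S_l}$ gives the masses of these cells. Under $G$ the bits are i.i.d. Bernoulli$(p)$, and $S_l$ has mean $H_l=(1+\delta l)\log2$.

Call $v$ *balanced* if the number of ones in every window is within $M^{2/3}$ of $pM$. The $G$-probability of being balanced tends to one as $M\uparrow\infty$. Let $\mathcal T$ be the set of balanced $v$ with $|v|\le T$, and define

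$$f=S_L+\kappa\sum_{\nu=1}^bS_{\nu m},\qquad\psi(v)=(v-\tfrac12)\mathbb 1_{\mathcal T}(v),\qquad u(v)=\tfrac12(v-1)^2+f(v)+\psi(v).\tag{5}$$

A one in block $\nu$ adds $w_\nu\alpha$ to $f$, where $\alpha=\log\frac{1-p}p$ and $w_\nu=1+(b+1-\nu)\kappa$.

On $\mathcal T$ we have $u(v)=v^2/2+f(v)$, so $u\ge0$ everywhere. Suppose that $\|\boldsymbol v\|^2\le Kn$ with $K\ge1$, and that at most $n/T^2$ entries are unbalanced. Then at most $2Kn/T^2$ entries lie outside $\mathcal T$, and the Cauchy–Schwarz inequality gives

$$\big|u(\boldsymbol v)-\tfrac12\|\boldsymbol v\|^2-f(\boldsymbol v)\big|\le3Kn/T.\tag{6}$$

With $I=\int_{t>0}\log t\,\mathrm{dF}_{\mathbf J}(t)$, define $\lambda$ by

$$\sqrt{2\pi}\,\lambda^{\delta/2}e^{-I/2}=\omega e^{-E_0},\qquad E_0=H_L+\tfrac12-\zeta.\tag{7}$$

Then $\lambda\le C\Delta_L^2$, so $\lambda\to0$ as $M\uparrow\infty$.

We will show that $\mathcal P_n$ is close to the law $\mathcal P^*$ of $(x,x^*)$, where

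$$x^*=\omega\Big\lfloor\frac{\delta x+\sigma\xi}\omega\Big\rfloor+\phi,\qquad\sigma^2=1-\delta^2+\lambda_0\int_{t>0}\frac{\mathrm{dF}_{\mathbf J}(t)}t.\tag{8}$$

Here $x$, $\xi\sim\mathcal N(0,1)$ and $\phi\sim G$ are independent. Note that $|\mathsf Ex^*|\le\omega$ and $|\mathsf Ex^*x-\delta|\le\omega$.

### Upper Bound on the Cost

We first find a lattice point of low cost. Let $\mathbf P=\mathbf A^+\mathbf A$ and $\tilde{\boldsymbol x}=\mathbf A^+\boldsymbol y$. Then $\boldsymbol y-\mathbf A\boldsymbol v=\mathbf A(\tilde{\boldsymbol x}-\boldsymbol v)$, and given $(\mathbf J,\boldsymbol x)$ we have $\tilde{\boldsymbol x}\sim\mathcal N(\mathbf P\boldsymbol x,\lambda_0\mathbf J^+)$.

Let $\mathbb V$ be a plane containing $\boldsymbol x$ and $\tilde{\boldsymbol x}$. Given these two vectors, the law of $\mathbf J$ is invariant under rotations of $\mathbb V^\perp$. We may therefore write $\mathbf J=\mathbf O\mathbf J_0\mathbf O^{\mathsf T}$ with $\mathbf O$ a conditionally independent Haar rotation of $\mathbb V^\perp$. Condition on $(\boldsymbol x,\tilde{\boldsymbol x},\mathbf J_0)$. W.h.p., $\|\tilde{\boldsymbol x}\|^2\le Cn$ and the spectrum is as in (c).

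**Random candidates:** Put $s^2=1-\delta$. Independently for each $j$, draw $\phi_j\sim G$ and $\xi_j\sim\mathcal N(0,1)$. Obtain $v_j$ by unbiased randomized rounding of $\tilde x_j+s\xi_j$ to one of its two neighbors in $\phi_j+\omega\mathbb Z$.

Write $\boldsymbol d=\boldsymbol v-\tilde{\boldsymbol x}$. Its entries are independent and centered, with $|d_j-s\xi_j|\le\omega$. By Hoeffding's lemma they are sub-Gaussian with variance proxy $s^2+\omega^2$. Also $\varsigma^2=\mathsf E\|\boldsymbol d\|^2/n$ lies in $[s^2,s^2+\omega^2]$. For $d=v-\tilde x_j$,

$$\Pr(v_j=v)=G(v)\int_{-\omega}^{\omega}\Big(1-\frac{|t|}\omega\Big)\pi_s(d-t)\,\mathrm dt\le\omega G(v)\pi_s(d)e^{\omega|d|/s^2}\le C\omega G(v).\tag{9}$$

Let $\mathcal S$ be the set of lattice vectors satisfying the following conditions:

- $|S_l(\boldsymbol v)-nH_l|\le n^{2/3}$ for all $l$.
- At most $n/T^2$ entries are unbalanced.
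- Both $\big|\|\boldsymbol d\|-\varsigma\sqrt n\big|$ and the norm of the projection of $\boldsymbol d$ on $\mathbb V$ are at most $n^{1/4}$.

Chebyshev's inequality gives $\Pr(\mathcal S)\to1$. For $\boldsymbol v\in\mathcal S$, let $\boldsymbol e$ be the normalized projection of $\boldsymbol d$ on $\mathbb V^\perp$, so that $\|\boldsymbol d-\varsigma\sqrt n\,\boldsymbol e\|=O(n^{1/4})$.

The ordered eigenvalues of the compression of $\mathbf J_0$ to $\mathbb V^\perp$ are at most those of $\mathbf J_0$. Hence

$$\|\mathbf A\boldsymbol d\|\le\varsigma\sqrt n\,\|\mathbf B\boldsymbol\Theta\boldsymbol e\|+o(\sqrt n)\qquad\text{on }\mathcal S.\tag{10}$$

Here $\mathbf B$ is the diagonal matrix of singular values of $\mathbf A$, and $\boldsymbol\Theta$ is a uniform $k\times n'$ matrix with orthonormal rows, where $n'=n-2$.

We use two standard facts about $\boldsymbol\Theta$ [14], [15]. First, a 1-Lipschitz function of $\boldsymbol\Theta$ in the Frobenius norm deviates from its median by $t$ with probability at most $Ce^{-cnt^2}$. Second, $\boldsymbol\Theta\boldsymbol e$ has density

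$$c_{n'}(1-\|\boldsymbol a\|^2)^{(n'-k-2)/2},\qquad c_{n'}=\frac{\Gamma(n'/2)}{\pi^{k/2}\,\Gamma((n'-k)/2)},$$

and for unit vectors with $\langle\boldsymbol e,\boldsymbol e'\rangle=q\in(-1,1)$, the pair $(\boldsymbol\Theta\boldsymbol e,\boldsymbol\Theta\boldsymbol e')$ has density

$$\frac{c_{n'}c_{n'-1}}{(1-q^2)^{k/2}}\left[\frac{(1-\|\boldsymbol a\|^2)(1-\|\boldsymbol a'\|^2)-(q-\langle\boldsymbol a,\boldsymbol a'\rangle)^2}{1-q^2}\right]^{(n'-k-3)/2}.\tag{11}$$

On the support, the bracket lies in $[0,1]$. Also $c_{n'-1}\le c_{n'}$.

**One and two candidates:** Say that $\boldsymbol v\in\mathcal S$ *fits* if $\|\mathbf B\boldsymbol\Theta\boldsymbol e\|^2\le\lambda\delta/\varsigma^2$. The corresponding ellipsoid lies in $\{\|\boldsymbol a\|^2\le C\lambda\}$ and has volume $(2\pi e\lambda/n\varsigma^2)^{k/2}e^{-nI/2+o(n)}$. Stirling's formula gives $c_{n'}=(n/2\pi e)^{k/2}s^{k-n}e^{o(n)}$. By (7), the probability $P_1$ of fitting satisfies

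$$P_1\ge\Big(\frac{\omega}{\sqrt{2\pi}s}\Big)^ne^{-n(E_0+C\omega)}.$$

By (9), each $\boldsymbol v\in\mathcal S$ is drawn with probability

$$\Pr(\boldsymbol v)\le\Big(\frac{\omega}{\sqrt{2\pi}s}\Big)^ne^{-n(H_L+1/2-C\omega)}\le P_1e^{-n\zeta/2}.\tag{12}$$

For $|q|\le\frac12$ and $\boldsymbol a,\boldsymbol a'$ in the ellipsoid, the bracket in (11) is at most $(1-\|\boldsymbol a\|^2)(1-\|\boldsymbol a'\|^2)(1+C\lambda|q|)$. For $|q|>\frac12$ we bound it by one. In both cases,

$$\Pr(\boldsymbol v\text{ and }\boldsymbol v'\text{ fit})\le CP_1^2\,\rho^{-k}e^{C\lambda|q|n},\qquad\rho=\sqrt{1-q^2}.\tag{13}$$

**Second moment:** Let $Z=P_1^{-1}\sum_{\boldsymbol v\in\mathcal S}\Pr(\boldsymbol v)\mathbb 1\{\boldsymbol v\text{ fits}\}$, so that $\mathsf EZ\to1$. To bound $\mathsf EZ^2$, fix $\boldsymbol v'$ and split the sum over $\boldsymbol v$ into four ranges. We use small constants $q_0=q_0(\delta)$ and $\theta=\theta(\zeta)$. In the first two ranges, we group $q$ or $\rho$ into intervals of length $1/n$.

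1) *$|q|\le q_0$.* The sub-Gaussian bound for $\langle\boldsymbol d,\boldsymbol e'\rangle$ shows that the part of $\mathcal S$ with $|q|\ge t$ has probability at most $\exp(-\frac{ns^2t^2}{2(s^2+\omega^2)}+o(n))$. Since $\delta<1$, this dominates $\rho^{-k}$ for small $q_0$ and $\omega$. The contribution is at most
$$\max_te^{n(-ct^2+C\lambda t)+o(n)}\le e^{C\lambda^2n+o(n)}.$$

2) *$|q|>q_0$ and $\rho\ge\omega$.* The sine of the angle between the Gaussian vector $\boldsymbol\xi$ and $\boldsymbol e'$ is at most $\rho+C\omega$. This has probability at most $(\rho+C\omega)^{n-1}$. Moreover,
$$(\rho+C\omega)\rho^{-\delta}\le(1-q_0^2)^{(1-\delta)/2}+C\omega^{1-\delta}\le1-c.$$
The contribution is therefore exponentially small.

3) *$\theta\Delta_L\le\rho<\omega$.* Let $l\le L$ be the largest index with $\Delta_l\ge\rho/2$. Then $\theta\Delta_l\le\rho\le2\Delta_l$. The vector $\boldsymbol d$ lies within $C\Delta_l\sqrt n$ of one of the points $\pm\varsigma\sqrt n\,\boldsymbol e'$. By a volume bound, $\boldsymbol v$ is confined to $C^n$ grid cubes of side $\Delta_l$. By (9), a cube meeting $\mathcal S$ has probability at most
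$$(C\omega)^ne^{-nH_l}\le(C\omega^{1-\delta}\Delta_l^\delta)^n.$$
Each $l$ thus contributes at most $(C\omega^{1-\delta}\theta^{-\delta})^n$, which vanishes for small $\omega$.

4) *$\rho<\theta\Delta_L$.* Now $\boldsymbol v$ lies in one of two balls of radius $C\theta\Delta_L\sqrt n$. Two lattice points in one ball differ by $\Delta_L$ times an integer vector of $\ell_1$-norm at most $C\theta^2n$. For small $\theta$, each ball therefore holds at most $e^{n\zeta/4}$ lattice points. Bounding the pair probability by $P_1$ and using (12), the contribution is at most $2e^{-n\zeta/4}$.

It follows that $\Pr(Z>0)\ge(\mathsf EZ)^2/\mathsf EZ^2\ge e^{-C\lambda^2n-o(n)}$. The function $\min_{\mathcal S}\|\mathbf B\boldsymbol\Theta\boldsymbol e\|$ is $C$-Lipschitz in $\boldsymbol\Theta$. By concentration, it is w.h.p. at most $\sqrt{\lambda\delta}/\varsigma+C\lambda$.

By (10), some $\boldsymbol v\in\mathcal S$ then has $\|\boldsymbol y-\mathbf A\boldsymbol v\|^2\le\lambda n(\delta+C\sqrt\lambda)$. On $\mathcal S$ we also have $\|\boldsymbol v\|^2=\|\tilde{\boldsymbol x}\|^2+\varsigma^2n+o(n)$. With (6), this proves the following.

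**Proposition 2.** *For tuned parameters, w.h.p.,*
$$\mathcal C(\hat{\boldsymbol x})\le\tfrac12\|\tilde{\boldsymbol x}\|^2+n\Big(\tfrac12+H_L+\kappa\sum_{\nu=1}^bH_{\nu m}+\zeta\Big).$$

### Law of the Estimate

We next show that only vectors with empirical law near $\mathcal P^*$ can have such a low cost. We now condition on $(\mathbf A,\boldsymbol x)$, with $\|\boldsymbol x\|^2\le2n$ and the spectrum as in (c), and use the randomness of $\boldsymbol z$.

**A rough bound at every scale:** Put $Q(\boldsymbol v)=\|\boldsymbol y-\mathbf A\boldsymbol v\|^2/2\lambda+\|\boldsymbol v\|^2/2$. Let $\bar{\boldsymbol v}$ be the lower corner of the grid cube of side $\Delta_l$ containing $\boldsymbol v$. Since $\lambda\le C\Delta_l^2$,

$$Q(\boldsymbol v)/4\ge c\|\boldsymbol y-\mathbf A\bar{\boldsymbol v}\|^2/\Delta_l^2+\|\bar{\boldsymbol v}\|^2/16-Cn.$$

Furthermore,

$$\mathsf E_{\boldsymbol z}e^{-c\|\boldsymbol y-\mathbf A\bar{\boldsymbol v}\|^2/\Delta_l^2}\le(C\Delta_l)^k\le C^ne^{-nH_l},\qquad\sum_{\bar{\boldsymbol v}}e^{-S_l(\bar{\boldsymbol v})-\|\bar{\boldsymbol v}\|^2/16}\le(C/\omega)^n.$$

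By Markov's inequality, w.h.p. $S_l(\boldsymbol v)\ge nH_l-C_\omega n-Q(\boldsymbol v)/4$ for all $\boldsymbol v$ and $l$. Insert this in $\mathcal C(\boldsymbol v)\ge Q(\boldsymbol v)+f(\boldsymbol v)-\sqrt n\|\boldsymbol v\|$, and use $b\kappa\le1$ and Proposition 2. We obtain, in turn,

$$Q(\hat{\boldsymbol x})\le C_\omega n,\qquad S_l(\hat{\boldsymbol x})\ge n(H_l-C_\omega)\ \text{ for all }l,\qquad S_L(\hat{\boldsymbol x})\le n(H_L+C_\omega).\tag{14}$$

**A sharp bound at the finest scale:** Define

$$\mathcal H(\boldsymbol v)=\frac{\|\boldsymbol y-\mathbf A\boldsymbol v\|^2}{2\lambda}+\frac{\|(\mathbf I-\mathbf P)\boldsymbol v\|^2}2+S_L(\boldsymbol v).$$

Let $\boldsymbol g\sim\mathcal N(\mathbf P\boldsymbol x,\boldsymbol\Sigma)$ have density $\mathsf p$, where $\boldsymbol\Sigma=(\lambda_0+\lambda)\mathbf J^++\mathbf I-\mathbf P$. The eigenvalues of $\boldsymbol\Sigma$ lie in $[c,C]$. Put $v_j^\circ=\omega\lfloor g_j/\omega\rfloor+\phi_j$ with independent $\phi_j\sim G$.

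For any $\mathcal B\subset\mathbb X^n$ determined by $(\mathbf A,\boldsymbol x)$, Gaussian integration and (7) give

$$\begin{aligned}\mathsf E_{\boldsymbol z}\sum_{\boldsymbol v\in\mathcal B}e^{-\mathcal H(\boldsymbol v)}&=\frac{(2\pi)^{n/2}\lambda^{k/2}}{\sqrt{\det\mathbf A\mathbf A^{\mathsf T}}}\sum_{\boldsymbol v\in\mathcal B}e^{-S_L(\boldsymbol v)}\mathsf p(\boldsymbol v)\\&=e^{-nE_0+o(n)}\,\mathsf E\Big[\mathbb 1_{\mathcal B}(\boldsymbol v^\circ)\frac{\mathsf p(\boldsymbol v^\circ)}{\mathsf p(\boldsymbol g)}\Big].\end{aligned}$$

By concavity of $\log\mathsf p$, the ratio is at most $\exp(C\omega\sqrt n\|\boldsymbol g-\mathbf P\boldsymbol x\|)$. Its second moment is thus at most $e^{C\omega n}$. The Cauchy–Schwarz and Markov inequalities yield

$$\Pr(\boldsymbol v^\circ\in\mathcal B)\le e^{-2\tau n}\quad\Longrightarrow\quad\inf_{\mathcal B}\mathcal H\ge n(E_0+\tau-C\omega)\ \text{ w.h.p.}\tag{15}$$

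First let $\mathcal B$ consist of the vectors with more than $n/T^2$ unbalanced entries. Its probability is at most $2^nG(\text{unbalanced})^{n/T^2}$, so we may take $\tau\to\infty$ as $M\uparrow\infty$. By (14), $\mathcal H(\hat{\boldsymbol x})\le n(E_0+C_\omega)$. Thus $\hat{\boldsymbol x}\notin\mathcal B$ w.h.p., and (6) applies to $\hat{\boldsymbol x}$.

By (14), we also have $\|\mathbf P\hat{\boldsymbol x}-\tilde{\boldsymbol x}\|\le C_\omega\sqrt{\lambda n}$. Hence

$$\mathcal C(\hat{\boldsymbol x})\ge\mathcal H(\hat{\boldsymbol x})+\tfrac12\|\tilde{\boldsymbol x}\|^2+n\kappa\sum_{\nu=1}^bH_{\nu m}-C_\omega n\big(T^{-1}+b\kappa+\sqrt\lambda\big).$$

The rough errors at the intermediate scales have been multiplied by $\kappa$. This is why the block prices were chosen nearly equal. Comparison with Proposition 2 gives, w.h.p.,

$$\mathcal H(\hat{\boldsymbol x})\le n(E_0+3\zeta).\tag{16}$$

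**Test functions:** Let $\chi:\mathbb R\times\mathbb X\to[0,1]$ be measurable, possibly depending on $n$. Write $\boldsymbol g$ as a Gaussian vector $\boldsymbol g'$ plus independent white noise of variance $c$. Given $\boldsymbol g'$, the variables $\chi(x_j,v_j^\circ)$ are independent, and their means are $C$-Lipschitz in $g_j'$. By Hoeffding's inequality and Gaussian concentration, their average is within $\eta/2$ of its mean except with probability $4e^{-c\eta^2n}$.

This mean is the average of a bounded function of $(x_j,(\mathbf P\boldsymbol x)_j,\Sigma_{jj})$ that is $C$-Lipschitz in its last two arguments. By rotational invariance, $n^{-1}\sum_j|\Sigma_{jj}-n^{-1}\mathrm{Tr}\,\boldsymbol\Sigma|\to0$ and $\|\mathbf P\boldsymbol x\|^2/n\to\delta$ in probability. The component of $\mathbf P\boldsymbol x$ orthogonal to $\boldsymbol x$ has uniform direction. We may therefore write

$$\mathbf P\boldsymbol x=\delta\boldsymbol x+\sqrt{\delta(1-\delta)}\,\boldsymbol\xi+o(\sqrt n)$$

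in probability, with $\boldsymbol\xi$ standard Gaussian and independent of $\boldsymbol x$. By Chebyshev's inequality, the mean is w.h.p. $\mathsf E_{\mathcal P^*}\chi+O(\lambda)+o(1)$.

Thus (15) applies with $\tau=c\eta^2$ to

$$\mathcal B=\Big\{\boldsymbol v:\Big|\frac1n\sum_j\chi(x_j,v_j)-\mathsf E_{\mathcal P^*}\chi\Big|>\eta\Big\}.$$

When $3\zeta+C\omega<c\eta^2$, (16) excludes $\hat{\boldsymbol x}\in\mathcal B$ w.h.p. Take expectations, and let $\chi$ be an indicator attaining the total variation distance. This gives $\mathrm{TV}(\mathcal P_n,\mathcal P^*)\le\eta+o(1)$.

**Moments:** For a large enough $C$, (15) applies with $\tau=1$ to $\{\|\boldsymbol v\|^2>Cn\}$. Hence $\Omega=\{\|\hat{\boldsymbol x}\|^2\le Cn\}$ holds w.h.p., and $\mathsf E[\hat x_j^2;\Omega]\le C$ by symmetry. Also, $\mathcal C(\hat{\boldsymbol x})\le\mathcal C(\boldsymbol 0)$ and (c) show that $\mathsf E\hat x_j^2$ is bounded in $n$.

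Couple $\hat x_j$ and $x^*$ with the same input, so that they differ with probability at most $\eta+o(1)$. The Cauchy–Schwarz inequality, applied on $\Omega$ and on its complement, gives

$$\mathsf E\big[(1+|x_j|)\,|\hat x_j-x^*|\big]\le C\,\mathsf E[1+x_j^2;\ \hat x_j\ne x^*]^{1/2}+o(1).\tag{17}$$

Since $x_j^2$ is integrable, the right side is small when $\eta$ is small. Running the argument with a smaller tolerance proves the following.

**Proposition 3.** *For tuned parameters and all large $n$, both $\mathrm{TV}(\mathcal P_n,\mathcal P^*)$ and $\mathrm{MD}(\mathcal P_n,\mathcal P^*)$ are at most $\eta$. Moreover, $\|\hat{\boldsymbol x}\|^2\le Cn$ w.h.p.*

### Chain Form of the Scalar Systems

We now remove the quadratic part of $u$ from the scalar systems. Write $u=\frac12(v-1)^2+V$, where the *potential* $V=f+\psi$ is bounded. For a system with any number $b$ of taps, put

$$\Gamma_b=1+\frac1{\lambda^{\mathsf s}},\qquad\Gamma_{\nu-1}=\Gamma_\nu-\frac{\mu_\nu\lambda_\nu^{\mathsf s}}{(\lambda^{\mathsf s})^2},\qquad h_\nu=\frac{y_\nu-x}{\lambda^{\mathsf s}}+1-x,\qquad Y_\nu=x+\frac{h_\nu}{\Gamma_\nu}.$$

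Completing the square in (2), and then successively in (3), shows that the integrals are finite exactly when $\Gamma_0>0$. It also gives $\mathcal E_\nu(y_\nu)=F_\nu(Y_\nu)-h_\nu^2/2\Gamma_\nu$, up to a term independent of $y_\nu$, where

$$F_b(Y)=\min_{v\in\mathbb X}\Big[V(v)+\frac{(v-Y)^2}{2t_{b+1}}\Big],\qquad F_{\nu-1}(Y)=-\frac1{\mu_\nu}\log\int e^{-\mu_\nu F_\nu(Y+\ell_\nu z)}\,\mathrm Dz.\tag{18}$$

The new parameters are $t_{b+1}=1/\Gamma_b$ and $t_\nu=\mu_\nu\ell_\nu^2=1/\Gamma_{\nu-1}-1/\Gamma_\nu$. Put $t=\sum_{\nu=1}^{b+1}t_\nu$ and $\ell_0=t\sqrt{\lambda_0^{\mathsf s}}/\lambda^{\mathsf s}$. The system becomes the following Markov chain.

- It starts at $Y_{-1}=(1-t)x+t$, and step $0$ gives $Y_0=Y_{-1}+\ell_0z_0$.
- Step $\nu$, for $1\le\nu\le b$, draws $Y_\nu$ with density proportional to $e^{-\mu_\nu F_\nu(Y)}\pi_{\ell_\nu}(Y-Y_{\nu-1})$.
- Step $b+1$ outputs the minimizer $Y_{b+1}=\hat x$ in $F_b(Y_b)$.

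Conversely, all parameters with $\ell_0\ge0$, $\ell_\nu,\mu_\nu>0$ and $0<t_{b+1}<1$ arise in this way.

If $F'_\nu$ is defined by (18) from another potential $V'$, then

$$F_\nu'(Y)-F_\nu(Y)\le\mathsf E\big[V'(\hat x)-V(\hat x)\,\big|\,Y_\nu=Y\big],\tag{19}$$

where the expectation refers to the chain of $V$. For $\nu=b$, this follows by inserting $\hat x$ in the minimum defining $F_b'$. Jensen's inequality then gives the induction step.

### Systems with at Most $b$ Taps

We show that these systems have either an unbalanced output or a nearly deterministic one. We write the argument for $b$ taps; fewer taps only shorten the chain. All estimates are uniform in the chain parameters and in the starting point.

Put $\mu_0=0$. Define the *reach* of step $\nu$ by $R_\nu=\ell_\nu\sqrt{1+\mu_\nu}$ for $\nu\le b$, and $R_{b+1}=\sqrt{t_{b+1}}$.

**Size of a step:** For every potential with $|V|\le C'M$ and large $M$, we claim that

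$$\Pr\big(|Y_\nu-Y_{\nu-1}|>\Delta_L+MR_\nu\,\big|\,Y_{\nu-1}\big)\le Ce^{-M^2/8}.\tag{20}$$

For $\nu=0$ this is a Gaussian tail bound. For $\nu=b+1$, compare $\hat x$ with the lattice point nearest to $Y_b$.

For the other steps, $F_\nu$ is within $C'M$ of its counterpart for $V=0$, which has period $\Delta_L$. Condition on the increment modulo $\Delta_L$. Its law is then at most $e^{C'\mu_\nu M}$ times the discrete Gaussian of width $\ell_\nu$ on a coset of $\mathbb X$.

Let $\xi_0$ be the point of this coset nearest to zero. The coset sums of $e^{-(\xi^2-\xi_0^2)/2\ell_\nu^2}$ and of $e^{-(\xi^2-\xi_0^2)/4\ell_\nu^2}$ are both of order $1+\ell_\nu/\Delta_L$. The discrete Gaussian therefore gives mass at most $Ce^{-a^2/4\ell_\nu^2}$ to $\{|\xi|>\Delta_L+a\}$. Taking $a=MR_\nu$ bounds the probability by $Ce^{C'\mu_\nu M-(1+\mu_\nu)M^2/4}$, which proves (20).

**One block has the wrong temperature:** Let $V$ be either $f$ or $f+\psi$. We claim that

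$$\max_\nu R_\nu\ge2^{-M}\omega\quad\Longrightarrow\quad\Pr(\hat x\text{ is balanced})\to0\ \text{ as }M\uparrow\infty.\tag{21}$$

The $b+1$ numbers $\log w_i$ are at least $\kappa/2$ apart, and there are only $b$ taps. Hence some block has a weight $w$ satisfying

$$|\log(\mu_\nu w)|\ge\kappa/4\qquad\text{for all }1\le\nu\le b.\tag{22}$$

To the window of bits $l+1,\dots,l+M$, associate the interval $[2^{-2M}\Delta_l,\,2^M\Delta_l]$. Each of the $b+2$ reaches lies in at most four such intervals. Among the $4b+9$ windows of the selected block, we can thus fix one whose interval contains no reach.

The largest reach lies above this interval. Let $\nu$ be the last step with $R_\nu>2^M\Delta_l$. Every later step has reach below $2^{-M}\Delta_{l+M}$. By (20) and (4), given $Y_\nu$, the first $l+M$ Gray bits of $\hat x$ and $Y_\nu$ differ in at most $C'$ places, except with probability $C'e^{-M^2/8}$. It therefore suffices to study the number $N$ of ones of $Y_\nu$ in our window.

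Split $f=f^{\rm c}+f^{\rm f}$, where $f^{\rm f}$ is the contribution of the bits after $l+M$. The preceding statement about bits also holds for the chain with potential $f^{\rm f}$. For $\nu\le b$, applying (19) in both directions gives

$$|F_\nu-F^{\rm f}_\nu-f^{\rm c}|\le C'\qquad\text{on }\mathbb R.\tag{23}$$

Here $F_\nu^{\rm f}$ belongs to the potential $f^{\rm f}$ and has period $2\Delta_{l+M}$.

The *class* of $Y_\nu$ consists of the $2^{M-1}$ points obtained by varying the digits $\beta_{l+2},\dots,\beta_{l+M}$. These points differ by multiples of $2\Delta_{l+M}$ and lie within $\Delta_l$ of each other. They agree in all Gray bits outside the window. Inside the window, they run through all patterns of one parity.

By (20), with probability tending to one, the class lies within $2MR_\nu$ of $Y_{\nu-1}$. Suppose first that $\nu\le b$. On such a class, $(Y-Y_{\nu-1})^2/2\ell_\nu^2$ varies by at most

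$$2MR_\nu\Delta_l/\ell_\nu^2=2M(1+\mu_\nu)\Delta_l/R_\nu\le1+\mu_\nu.$$

Together with (23), this shows that, given $Y_{\nu-1}$ and the class, a pattern with $N$ ones has probability proportional to

$$\exp\big(-\mu_\nu w\alpha N+O(C'(1+\mu_\nu))\big).$$

There are three cases.

1) *$\nu\le b$ and $\mu_\nu\le\sqrt M$.* Put $p'=(1+e^{\mu_\nu w\alpha})^{-1}$. For i.i.d. Bernoulli$(p')$ bits, either parity has probability at least $p'\ge e^{-C'\sqrt M}$. The law of the pattern is thus at most $e^{C'\sqrt M}$ times this product law. Hoeffding's inequality gives $N/M-p'\to0$ in probability. By (22), or by $\mu_0=0$, we have $|p'-p|\ge c\kappa$.

2) *$\nu\le b$ and $\mu_\nu>\sqrt M$.* Comparison with a pattern having at most one nonzero bit gives $\Pr(N>pM/2)\le2^Me^{-\mu_\nu(\alpha pM/2-C')}$ on the class. This tends to zero.

3) *$\nu=b+1$.* The class lies in $\mathbb X$, and the quadratic term in $F_b$ varies on it by at most one. Minimality of $\hat x$ forces $N\le C'$.

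In each case $N/M$ stays away from $p$ with probability tending to one. This proves (21).

**Total variation:** Under the hypothesis of (21), $\hat x$ is rarely balanced, whereas $x^*$ is balanced with probability tending to one. If the hypothesis fails, (20) gives $|\hat x-(1-t)x-t|\le\omega$ with probability tending to one. By (8), this event has probability at most $C\omega$ under $\mathcal P^*$. In either case the distance from $\mathcal P^*$ is at least $1-\eta$.

**Moments:** Adding $\vartheta v$ to $V$ changes $F_0(Y)$ into $F_0(Y-t\vartheta)+\vartheta Y-t\vartheta^2/2$, as one sees by completing squares in (18). Apply (19) with $\vartheta=\pm\omega/t$. This gives

$$\big|\mathsf E[\hat x\,|\,Y_0=Y]-Y\big|\le\frac\omega2+\frac t\omega\max_\pm|F_0(Y\pm\omega)-F_0(Y)|\le\frac\omega2+\frac{2t\varepsilon_0}\omega.$$

Here $\varepsilon_0$ is the uniform distance between $F_0$ and its $\omega$-periodic counterpart for the potential $f$. By (19) in both directions, $\varepsilon_0$ is at most $T+1$ times the supremum, over both potentials and all $Y_0$, of the probability of a balanced output.

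If $t\le\omega^2/(T+1)$, then $t\varepsilon_0\le\omega^2$. Otherwise some step $\nu\ge1$ has $R_\nu^2\ge t/(b+1)\ge4^{-M}\omega^2$. Then (21), applied with $\ell_0=0$, gives $\varepsilon_0\le\omega^2$ for large $M$. In both cases $|\mathsf E[\hat x|Y_0]-Y_0|\le3\omega(1+t)$, and therefore

$$|\mathsf E\hat x-t|\le3\omega(1+t),\qquad|\mathsf E\hat xx-(1-t)|\le3\omega(1+t).$$

The true moments are close to $0$ and $\delta$, and no value of $t$ matches both:

$$|\mathsf E\hat x|+|\mathsf E\hat xx-\delta|\ge\max(t,1-\delta)-6\omega(1+t)\ge1-\delta-12\omega.$$

**Proposition 4.** *For tuned parameters, every $\mathcal P\in\mathcal D_b(u)$ has $\mathrm{TV}(\mathcal P,\mathcal P^*)\ge1-\eta$ and $\mathrm{MD}(\mathcal P,\mathcal P^*)\ge1-\delta-\eta$.*

### A System with $b+1$ Taps

We now give each block its own tap. In the chain with $b+1$ taps, set

$$\mu_\nu=1/w_\nu\quad(1\le\nu\le b+1),\qquad\ell_{\nu+1}=\Delta_{\nu m}\quad(1\le\nu\le b),\qquad\ell_0^2=\sigma^2-s^2.$$

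The last parameter $t_*=t_{b+2}$ is chosen sufficiently small after $M$. We fix $\ell_1$ by $\sum_{\nu\ge1}\ell_\nu^2+t_*=s^2$. Then $|t-s^2|\le b\kappa$. Let $\mathcal P^+$ be the resulting law.

Put $U_\nu=w_\nu S_{\nu m}+\kappa\sum_{1\le i<\nu}S_{im}$, so that $U_{b+1}=f$. The difference $U_{\nu+1}-U_\nu=w_{\nu+1}(S_{(\nu+1)m}-S_{\nu m})$ has period $2\ell_{\nu+1}$. Summation by parts gives

$$U_{b+1}-\sum_{\nu=1}^b(\mu_{\nu+1}-\mu_\nu)U_\nu=S_L.\tag{24}$$

We claim that $F_\nu=U_\nu+\text{const}+O(C')$ for $1\le\nu\le b$. For small $t_*$, the final minimizer is a lattice neighbor of its argument. Hence, by (4),

$$F_{b+1}(Y)=U_{b+1}(Y)+\mathrm{dist}(Y,\mathbb X)^2/2t_*+O(C').$$

Inductively, suppose that $F_{\nu+1}=U_\nu+\Pi+O(C')$, where $\Pi$ has period $2\ell_{\nu+1}$. By (4), $|U_\nu(Y+\ell_{\nu+1}z)-U_\nu(Y)|\le C(1+|z|)$. Split the integral in (18) into periods of $\Pi$. Up to a factor $e^{\pm C'}$, it equals $e^{-\mu_{\nu+1}U_\nu(Y)}$ times the average of $e^{-\mu_{\nu+1}\Pi}$ over a period. This proves the claim.

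Given $Y_0$, the density of the path is proportional to

$$\exp\Big(\sum_{\nu=1}^b(\mu_{\nu+1}-\mu_\nu)F_\nu(Y_\nu)-F_{b+1}(Y_{b+1})\Big)\prod_{\nu=1}^{b+1}\pi_{\ell_\nu}(Y_\nu-Y_{\nu-1}).$$

We compare the joint law of the path and the output $v$ with the reference law proportional to

$$G(v)e^{-\psi(v)}\,\pi_{\sqrt{t_*}}(v-Y_{b+1})\prod_{\nu=1}^{b+1}\pi_{\ell_\nu}(Y_\nu-Y_{\nu-1}).$$

By the claim, (4) and (24), their density ratio is proportional to $e^\Xi\,\mathbb 1\{v\text{ is the minimizer at }Y_{b+1}\}$, where

$$|\Xi|\le C'\kappa\Big(1+\sum_{\nu=1}^b\frac{|v-Y_\nu|}{\ell_{\nu+1}}\Big).$$

Under the reference law, $v$ has weights

$$\omega G(v)e^{-\psi(v)}\pi_s(v-Y_0),\tag{25}$$

and given $v$ the path is a Gaussian bridge. For $1\le\nu\le b$, the variable $v-Y_\nu$ then has variance at most $2\ell_{\nu+1}^2$ and mean at most $C\ell_{\nu+1}^2|v-Y_0|$ in absolute value. Since $|\psi|\le T+1$, the variables $v-Y_0$ and $(v-Y_\nu)/\ell_{\nu+1}$ have Gaussian tails uniformly in $\kappa$, $M$ and $Y_0$. The indicator tends to one in probability as $t_*\downarrow0$. Thus, for small $t_*$, the normalized density ratio is within $C'\kappa$ of one in $L^2$.

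It remains to examine (25). On $\mathcal T$, these weights agree with $\omega G(v)e^{1/2-v}\pi_s(v-Y_0)$, which are proportional to $\omega G(v)\pi_s(v-Y_0+s^2)$. Off $\mathcal T$, the total of each family of weights tends to zero as $T,M\uparrow\infty$, locally uniformly in $Y_0$.

After normalization, the last weights are within $C\omega$ in total variation of the law of $\omega\lfloor g/\omega\rfloor+\phi$ with $g\sim\mathcal N(Y_0-s^2,s^2)$. Averaging over $z_0$, we have, given $x$,

$$g\sim\mathcal N\big((1-t)x+t-s^2,\ \sigma^2\big).$$

This tends to $\mathcal N(\delta x,\sigma^2)$ as $\kappa\downarrow0$. Hence $\mathcal P^+$ is arbitrarily close to $\mathcal P^*$ in total variation.

Finally, $|\psi(v)|\le|Y_0|+|v-Y_0|+\frac12$ shows that $\mathsf E(v-Y_0)^2\le C(1+|Y_0|)$ under (25). With the $L^2$ bound on the density ratio, this gives $\mathsf E_{\mathcal P^+}\hat x^2\le C$. The coupling argument of (17) then controls the moments.

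**Proposition 5.** *For tuned parameters, $\mathcal P^+\in\mathcal D_{b+1}(u)$ has $\mathrm{TV}(\mathcal P^+,\mathcal P^*)\le\eta$ and $\mathrm{MD}(\mathcal P^+,\mathcal P^*)\le\eta$.*

Proposition 1 follows from Propositions 3, 4 and 5 with $\eta=\epsilon/2$ and the triangle inequality. ∎

## V. Conclusion

For every overloaded system satisfying (a)–(e), the worst-case total variation error of $b$-tap decoupling equals one, however large $b$ is. Nearly all of the improvement can come from a single tap at any prescribed depth, and the taps can be nearly singular with respect to independent Gaussians. An accuracy guarantee for a fixed number of taps must therefore restrict the estimator.

The example uses a fine lattice and a small estimation parameter, both depending on $b$ and $\epsilon$. It gives no lower bound for a fixed utility such as the zero-norm. The parameters of the accurate $(b+1)$-tap system are explicit, but we do not claim that they solve the replica fixed point equations exactly. The construction also relies on the kernel of $\mathbf A$, and we leave open whether a uniform guarantee exists when $\mathbf J$ is invertible and well conditioned.
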